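\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Gtr}{\Gamma^{\mathrm{tr}}}
\newcommand{\Te}{\mathcal{T}_{\varepsilon}}
\newcommand{\Tp}{\mathcal{T}_{\mathrm{p}}}
\newcommand{\Tc}{\mathcal{T}_{\mathrm{c}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{The Price of Layerability in Affine Formation Maneuver with Bounded Sensing Range and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A layerable framework of equilibrium units is affinely localizable and can be grown one robot at a time. This paper asks how far it can grow beyond its leaders before their maneuvers are badly amplified. The sensing range is one, the normalized weights are bounded, and each follower applies linear time-invariant feedback to its weighted sum of relative positions. Let $H$ be the number of follower layers and $D$ the largest distance from a follower to the leaders' convex hull. For single integrators whose time constants have tolerance $\varepsilon$, in units of the largest nominal one, every such framework amplifies a sinusoidal translation of the leaders by at least $\frac14\exp(c\varepsilon D^2/H)$ in the worst case. For passive followers the bound is $\frac14\exp(c\sqrt{D^3/H})$. Frameworks of minimal units, with no minimum spacing imposed, attain both bounds up to the constant in the exponent and a polynomial in $D$ (the first for equal nominal time constants and $\varepsilon\le1/2$). On an evenly spaced line of robots, every such layerable design has exponential worst-case amplification, whereas a design with cycles has polynomial amplification.
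\end{abstract}

\section{Introduction}

Affine formation control lets a few leaders translate, rotate, scale and shear a whole swarm. A framework used for this purpose has to meet two requirements:
\begin{enumerate}
\item The positions of the leaders determine those of the followers.
\item The motion of the leaders reaches the followers without excessive amplification, even if the robots are not identical.
\end{enumerate}

The first requirement is affine localizability, developed in \cite{lin,zhao,xu} mainly for generic configurations. Zhu, Zhou and Huang \cite{zhu} obtain it by local means. In their equilibrium unit construction (EUC), each new follower senses between $2$ and $d+1$ earlier robots with which it forms a minimal affinely dependent set. The graph is then layerable, that is, acyclic, and the follower block of the Laplacian is triangular. The system is a cascade, so it is stable whenever each follower's own loop is stable, at any size. This says nothing about the second requirement. Recent work treats large undirected affine formations \cite{li} and sliding-mode tracking \cite{aldana}, but we know of no lower bound on amplification that covers all layerable designs.

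The closest results concern string stability. Exponential amplification is known for predecessor following \cite{seiler}, for heterogeneous strings with limited communication range \cite{middleton}, and for asymmetric bidirectional strings \cite{herman}. There are also impossibility results for nonlinear homogeneous chains \cite{farnam} and for high-order consensus on large graphs \cite{tegling}, and upper bounds for acyclic formations \cite{tanner}. Two features keep these results from settling the question. First, the negative results rest on at least two integrators per agent, a hypothesis that \cite{farnam} lists as essential. First-order followers that average their predecessors amplify nothing; see \cite{mudhangulla} for a recent treatment. Second, they do not cover arbitrary graphs with signed weights, where a designer might hope to make the contributions of different paths cancel.

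This paper shows that affine formations have an obstruction of their own, which is already present for single integrators. Reaching beyond the convex hull of the leaders requires extrapolation, and a cascade of short extrapolations is sensitive to differences between robots. Additional layers can reduce this sensitivity, and we determine how many are needed. Throughout, the sensing range is one, the absolute values of each follower's normalized weights have bounded sum, and the followers are linear, time-invariant and measure continuously. We write $H$ for the number of follower layers and $D$ for the largest distance from a follower to the leaders' hull.

There are three contributions. 1) For single integrators with a tolerance $\varepsilon$ on their time constants, every layerable framework has worst-case amplification at least $\frac14\exp(c\varepsilon D^2/H)$. 2) For passive followers the bound rises to $\frac14\exp(c\sqrt{D^3/H})$, which also bounds the condition number of the diagonal Lyapunov certificates used in \cite{zhu,specified}. 3) Both exponents are attained, up to constant factors and an additive $O(\ln D)$, by EUC with two in-neighbors per follower. These constructions allow robots to be arbitrarily close, and the first takes equal nominal time constants and $\varepsilon\le1/2$.

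\section{From Equilibrium Unit to Maneuver Amplification}

Consider a directed graph $\mathcal{G}$ on a leader set $\mathcal{V}_l$ and a set $\mathcal{V}_f$ of $N_f$ followers, with nominal positions $\chi_i\in\mathbb{R}^d$. There are no self-loops, and leaders have no in-neighbors. Follower $i$ gives real weights $w_{ij}$ to its in-neighbors, with
\[
\sum_j w_{ij}(\chi_i-\chi_j)=0,\qquad \sum_j w_{ij}\neq0 .
\]
The normalized weights $a_{ij}=w_{ij}/\sum_k w_{ik}$ therefore satisfy
\begin{equation}\label{affine}
\sum_j a_{ij}=1,\qquad \sum_j a_{ij}(\chi_j-\chi_i)=0 .
\end{equation}
Such weights exist when the follower and its in-neighbors form an equilibrium unit \cite[Lemma 2]{zhu}. A \emph{minimal} unit consists of three distinct collinear points. Our lower bounds use only \eqref{affine}, so they allow any number of leaders and of in-neighbors. The follower block of the Laplacian is denoted by $\Omega_{ff}$, and $\im$ is the imaginary unit.

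\subsection{Layerable Frameworks with Bounded Sensing Range}

\noindent\textbf{Assumption 1.} Every edge has $\|\chi_i-\chi_j\|\le1$, and every follower has $\sum_j|a_{ij}|\le\kappa$.

The first condition takes the sensing range as the unit of length. The second bounds the barycentric coordinates of a follower with respect to its in-neighbors. Necessarily $\kappa\ge1$.

\noindent\textbf{Definition 1.} \textit{(Overhang and depth)} The overhang of a framework is
\[
D=\max_{i\in\mathcal{V}_f}\operatorname{dist}\big(\chi_i,\operatorname{conv}\{\chi_l:l\in\mathcal{V}_l\}\big).
\]
The depth $H$ of a layerable framework is the largest number of followers on a directed path.

Thus a layerable framework has $H+1$ layers in the sense of \cite{zhu}, and \textit{Assumption 1} gives $H\ge D$.

\subsection{Follower Dynamics and Amplification}

Each coordinate $p_i$ of follower $i$ is the output of an open loop $P_i(s)$ driven by $\sum_j a_{ij}(p_j-p_i)$. Hence
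\begin{equation}\label{loop}
p_i=T_i(s)\sum_j a_{ij}p_j,\qquad T_i=\frac{P_i}{1+P_i}.
\end{equation}

\noindent\textbf{Definition 2.} \textit{(Follower classes)} In each class the followers are chosen independently of one another.
\begin{enumerate}
\item $\Te$ \textit{(gain mismatch)}: $P_i=1/(\tau_is)$ with $|\tau_i-\tau_i^0|\le\varepsilon$. Here $\varepsilon>0$, and the designer chooses the nominal time constants $\tau_i^0\in(\varepsilon,1]$. The upper limit $1$ fixes the unit of time.
\item $\Tp$ \textit{(passive)}: $P_i$ is real rational, strictly proper and positive real, with a pole at $0$.
\item $\Tc$ \textit{(contractive)}: $T_i$ is real rational and stable, with $T_i(0)=1$ and $\|T_i\|_\infty\le1$.
\end{enumerate}
Passivity is a standard assumption in group coordination \cite{arcak}. We have $\Te\subset\Tp\subset\Tc$, so no individual follower amplifies its reference at any frequency.

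\noindent\textbf{Definition 3.} \textit{(Amplification)} For a class $\mathcal{T}$, let $\Gamma(\mathcal{T})$ be the supremum of $|p_i|$ in \eqref{loop} over all followers $i$, all dynamics in $\mathcal{T}$, all $s=\im\omega$ with $\omega\in\mathbb{R}$, and all complex leader amplitudes with $|p_l|\le1$. Let $\Gtr(\mathcal{T})$ be the same supremum with $p_l=1$ for every leader.

The quantity $\Gtr$ is the worst steady-state response to a sinusoidal translation of amplitude one, for which the desired response also has amplitude one. Taking $\omega=0$ gives $1\le\Gtr\le\Gamma$. Lower bounds will be proved for $\Gtr$ and upper bounds for $\Gamma$.

\textit{Remark 1.} If a layerable framework has only nonnegative $a_{ij}$, induction over the layers gives $D=0$ and $\Gamma(\Tc)=1$. The amplification studied below is therefore due to extrapolation.

Suppose $D>0$. Let follower $i^*$ attain the overhang, let $y$ be the point of the leaders' hull nearest to it, and put
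\[
x_i=\langle\chi_i-y,\ \chi_{i^*}-y\rangle/D .
\]
Then $x_l\le0$ for leaders and $x_{i^*}=D$. Moreover, $|x_i-x_j|\le1$ on edges and $\sum_ja_{ij}(x_j-x_i)=0$. Both lower bounds start from the following lemma.

\noindent\textbf{Lemma 1.} \textit{(Response polynomial)} Consider a layerable framework with $D>0$ that satisfies \textit{Assumption 1}. For $t\in\mathbb{C}^{N_f}$, let $F(t)$ be the value of $p_{i^*}$ determined by $p_l=1$ for leaders and $p_i=t_i\sum_ja_{ij}p_j$ for followers.
\begin{enumerate}
\item $F$ is a polynomial of total degree at most $H$. If all $|t_i|\le2$, then $|F(t)|\le(2\kappa)^H$.
\item Let $\varphi:\mathbb{R}\to\mathbb{C}\setminus\{0\}$ equal $1$ on $(-\infty,0]$, and set
\begin{equation}\label{defect}
z_i=\sum_ja_{ij}\frac{\varphi(x_j)}{\varphi(x_i)}-1 .
\end{equation}
If all $z_i\ne-1$, then $F(t)=\varphi(D)$ at $t_i=1/(1+z_i)$.
\end{enumerate}

\noindent\textit{Proof.} Part 1) follows by induction over the layers. In part 2), the values $p_i=\varphi(x_i)$ solve the recursion. $\blacksquare$

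\section{Amplification under Gain Mismatch}

This section determines the growth exponent for single integrators with constant but inexact gains.

\subsection{A Lower Bound for All Layerable Frameworks}

\noindent\textbf{Theorem 1.} \textit{(Lower bound under gain mismatch)} Every layerable framework satisfying \textit{Assumption 1}, with any nominal time constants in $(\varepsilon,1]$, has
\begin{equation}\label{square}
\Gtr(\Te)\ \ge\ \frac14\exp\left(\frac{\varepsilon D^2}{128\,\kappa\ln(2\kappa)\,H}\right).
\end{equation}

\noindent\textit{Proof.} See \textit{Appendix A}.

By \eqref{affine}, a profile that grows like $e^{\lambda x}$ has $z_i=O(\lambda^2)$. The resulting values $t_i$ are not frequency responses of admissible followers. The proof reaches them by analytic continuation, and layerability limits the cost of this step to $\exp(O(H\lambda^2/\varepsilon))$. For small $\lambda$, the gain $e^{\lambda D}$ exceeds this cost.

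The argument extends to the $n$-th order protocol of \cite{zhu} when measurements are continuous.

\noindent\textbf{Corollary 1.} \textit{(Higher-order integrators)} In the setting of \textit{Theorem 1}, replace $P_i$ by $\gamma(s)/(\tau_is^n)$, where $n\ge2$ and $\gamma$ is a real polynomial of degree less than $n$ with $\gamma(0)>0$. Suppose $T_i$ is stable for every admissible $\tau_i$. Then \eqref{square} holds for this class, with $128$ replaced by a constant depending only on $n$ and $\gamma$.

\noindent\textit{Proof.} See \textit{Appendix A}.

\subsection{Attaining the Exponent with Minimal Units}

It is convenient to design first with coincident robots.

\noindent\textbf{Definition 4.} \textit{(Draft)} A draft is an acyclic network whose nodes occupy integer sites, possibly several at one site. It has two leaders, at sites $0$ and $1$. Each follower is of one of two kinds:
\begin{enumerate}
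\item It copies an earlier node at the same site, with weight $1$.
\item It gives weights $a$ and $1-a$ to two different earlier nodes, where $|a|+|1-a|\le3$. Its site is the corresponding combination of their sites and is within distance $3$ of both.
\end{enumerate}
Every follower, including a copy, has its own $T_i$. Depth and amplification are defined as before.

Call a framework \emph{simple} if it is generated by EUC from $d+1$ leaders using only minimal units, has pairwise distinct positions, and satisfies \textit{Assumption 1} with $\kappa=4$.

\noindent\textbf{Lemma 2.} \textit{(Realization of a draft)} Let $d\ge1$. A draft that reaches site $L$ yields a simple framework in $\mathbb{R}^d$ with the same followers, the same depth, and overhang at least $(L-2)/4$. For every $\mathcal{T}\subset\Tc$, its $\Gamma(\mathcal{T})$ exceeds that of the draft by at most $1$.

\noindent\textit{Proof.} See \textit{Appendix B}.

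\noindent\textbf{Theorem 2.} \textit{(Construction under gain mismatch)} There is an absolute constant $C$ with the following property. Let $d\ge1$, $0<\varepsilon\le1/2$, $D_0\ge2$ and $H_0\ge CD_0$. Then some simple framework in $\mathbb{R}^d$, with all $\tau_i^0=1$, has $D\ge D_0$, $H\le H_0$ and
\[
\Gamma(\Te)\le CD_0\exp(C\varepsilon D_0^2/H_0).
\]

\noindent\textit{Proof.} See \textit{Appendix C}.

\textit{Remark 2.} Fix $\varepsilon\le1/2$ and $\kappa\ge4$.
\begin{enumerate}
\item If $H=O(D)$, the worst-case amplification is exponential in $D$ for every choice of in-neighbors and weights. This covers every convoy with $N_f=O(D)$.
\item Amplification polynomial in $D$ requires a depth of order at least $D^2/\ln D$, and this order suffices.
\item The followers here are first-order lags, to which the obstructions of \cite{seiler,middleton,herman,farnam} do not apply.
\end{enumerate}

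\section{Amplification under Passive Dynamics}

The construction of \textit{Theorem 2} filters out the dangerous frequencies, which requires approximate knowledge of the time constants. This section shows that the exponent changes when only passivity is known.

\subsection{The Growth Exponent}

\noindent\textbf{Theorem 3.} \textit{(Lower bound for passive followers)} There is an absolute constant $c>0$ such that every layerable framework satisfying \textit{Assumption 1} has
\begin{equation}\label{cube}
\Gtr(\Tp)\ \ge\ \frac14\exp\left(c\sqrt{\frac{D^3}{\kappa H}}\right).
\end{equation}
The bound holds even if each $P_i$ is restricted to the form $\alpha_i/s+\beta_is/(s^2+2)$ with $\alpha_i,\beta_i>0$, an integrator with one flexible mode.

\noindent\textit{Proof.} See \textit{Appendix D}.

\noindent\textbf{Theorem 4.} \textit{(Construction for contractive followers)} There is an absolute constant $C$ with the following property. Let $d\ge1$, $D_0\ge2$ and $H_0\ge CD_0$. Then some simple framework in $\mathbb{R}^d$ has $D\ge D_0$, $H\le H_0$ and
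\[
\Gamma(\Tp)\le\Gamma(\Tc)\le CD_0^{40}\exp\Big(C\sqrt{D_0^3/H_0}\Big).
\]

\noindent\textit{Proof.} See \textit{Appendix E}.

The construction treats the coefficients of a quadratic energy as masses and transports them by local moves. This viewpoint, and the word overhang, are borrowed from the block-stacking analysis of Paterson, Peres, Thorup, Winkler and Zwick \cite{overhang}. Their moves preserve the total mass and the first moment. The moves used here also preserve the second moment, and each is carried out by two minimal units.

\textit{Remark 3.} Fix $\kappa\ge4$.
\begin{enumerate}
\item For passive followers, amplification polynomial in $D$ requires a depth of order at least $D^3/\ln^2D$, and this order suffices.
\item A planar swarm of bounded density cannot supply this depth. If its spacing is bounded below and its diameter is $O(D)$, then $H\le N_f=O(D^2)$. Every layerable framework on it then has $\Gtr(\Tp)\ge\frac14\exp(c'\sqrt D)$, with $c'>0$ independent of $D$.
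\end{enumerate}

\subsection{Conditioning of Stabilizing Gains}

The protocols of \cite{zhu,specified} use a diagonal matrix $Q$ such that
\begin{equation}\label{cert}
S=Q\Omega_{ff}+\Omega_{ff}^{\mathrm T}Q\succ0 .
\end{equation}
Write $\cond S=\lambda_{\max}(S)/\lambda_{\min}(S)$. The first assertion below is a quantitative form of the standard link between diagonal stability and passive interconnections \cite{arcaksontag}.

\noindent\textbf{Theorem 5.} \textit{(Conditioning of diagonal certificates)} Suppose a framework, possibly with cycles, satisfies \textit{Assumption 1} and \eqref{cert}. With passive followers, its leader-to-follower transfer matrix is stable and
\begin{equation}\label{certbound}
\Gamma(\Tp)\le\kappa\sqrt{N_f}\,\cond S .
\end{equation}
If the framework is layerable, every such $Q$ therefore has
\[
\cond S\ge\frac{1}{4\kappa\sqrt{N_f}}\exp\left(c\sqrt{\frac{D^3}{\kappa H}}\right).
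\]

\noindent\textit{Proof.} Let $A_{ff}$ and $A_{fl}$ be the follower and leader blocks of $[a_{ij}]$. Then $Q\Omega_{ff}=Q'(I-A_{ff})$, where $Q'$ is diagonal with entries $S_{ii}/2\in(0,\lambda_{\max}(S)/2]$. For $\re s>0$, the entries of $Z=\operatorname{diag}(1/P_i(s))$ have nonnegative real parts. Equation \eqref{loop} becomes
\[
(Z+I-A_{ff})p_f=A_{fl}p_l ,
\]
where $p_f$ and $p_l$ now denote the stacked amplitudes. Multiplying by $p_f^*Q'$ and taking real parts gives
\[
\lambda_{\min}(S)\|p_f\|^2\le\lambda_{\max}(S)\|p_f\|\,\|A_{fl}p_l\| .
\]
In particular, the system is nonsingular. If the leader amplitudes are at most one, then $\|A_{fl}p_l\|\le\kappa\sqrt{N_f}$. The rational transfer matrix is thus bounded in the open right half-plane, and the bound extends to the imaginary axis. This proves \eqref{certbound}. The last assertion follows from \eqref{cube}. $\blacksquare$

\textit{Remark 4.} With the other design constants fixed, the conditions of \cite[Theorem 5]{zhu} admit only sampling periods of size $O(1/\cond S)$. For a convoy with $N_f=O(D)$ and fixed $\kappa$, the certified period is therefore exponentially small in $D$, however $Q$ is chosen.

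\section{Worked Examples}

Take $d=1$ and place robots at $\chi_k=k/2$ for $k=0,\ldots,L$, with $L\ge4$. Robots $0$ and $1$ are the leaders, so $D=(L-1)/2$.

First let follower $k$ sense robots $k-1$ and $k-2$, with weights $2$ and $-1$, and take all $\tau_k=1$. Then $(1+s)p_k=2p_{k-1}-p_{k-2}$. At $s=\im/2$ with $p_0=p_1=1$, the solution is
\[
p_k=\frac{1+\im}{4}(1-\im)^k+\frac{3-\im}{4}\Big(\frac{3+\im}{5}\Big)^k .
\]
Hence $|p_k|\sim2^{(k-3)/2}$. Every closed-loop pole is at $-1$, yet a leader oscillation of one millimeter moves robot $23$ by about one meter.

No other EUC wiring within the sensing range is robust. Each has $\kappa\le3$ and $H\le L-1=2D$, so \textit{Theorem 1} gives amplification exponential in $\varepsilon L$ for some mismatch of size at most $\varepsilon$.

Now allow cycles. Let $\Delta$ be the $(L-1)\times(L+1)$ second-difference matrix, and use the follower rows of $\Delta^{\mathrm T}\Delta$ as the Laplacian. These rows annihilate affine sequences. Each follower senses at most four robots, and \textit{Assumption 1} holds with $\kappa=3$. The follower columns of $\Delta$ form a lower triangular matrix $\Delta_f$ whose inverse has entries $k-j+1$ for $k\ge j$. Thus $\|\Delta_f\|\le4$ and $\|\Delta_f^{-1}\|\le L^2/2$. Since $\Omega_{ff}=\Delta_f^{\mathrm T}\Delta_f$, the bound \eqref{certbound} with $Q=I$ gives
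\[
\Gamma(\Te)\le\Gamma(\Tp)\le12L^{9/2}.
\]
The robots, leaders, sensing range and weight bound are unchanged, so the exponential loss is due to layerability.

\section{Conclusion}

Under bounded sensing range and weights, the best worst-case amplification of a layerable framework has exponent of order $\varepsilon D^2/H$ for gain mismatch about equal nominal gains, and of order $\sqrt{D^3/H}$ for passive followers. Both statements hold up to $O(\ln D)$, for $H\ge CD$ and $\varepsilon\le1/2$. The optimal constructions crowd the followers along a line, and it remains open whether a minimum spacing forces larger exponents in the plane or in space. Followers that exchange internal states, filter each in-neighbor differently, or use nonlinear or sampled feedback are outside the model.

\section*{Appendix}

\subsection*{A. Proofs of Theorem 1 and Corollary 1}

We use Hadamard's three-lines theorem and the two-constants theorem \cite{ransford}. We also use Chebyshev's bound \cite{rivlin}: if a complex polynomial of degree at most $k$ has modulus at most $1$ on $[-1,1]$, its coefficient of degree $k$ has modulus at most $2^k$.

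Write $\Gamma=\Gtr(\Te)\ge1$. The case $D=0$ is trivial, so let $D>0$. Set
\[
B=4H\ln(2\kappa),\qquad\lambda=\frac{\varepsilon D}{16\kappa B},\qquad\delta=\frac{2\kappa\lambda^2}{\varepsilon}.
\]
Since $D\le H$, we have $\lambda\le1$ and $4\delta=\varepsilon D^2/(32\kappa B^2)<1/4$. Also $4B\delta=\lambda D/2$.

\textit{Step 1. A growing profile.} Let $\varphi(x)=\cosh(\lambda\max\{x,0\})$. Its derivative is locally Lipschitz, and $|\varphi''|\le\lambda^2\varphi$ away from $0$. Moreover, $\varphi(x+h)\le e\,\varphi(x)$ for $|h|\le1$. Expand $\varphi(x_j)$ about $x_i$ in \eqref{defect}. The constant and linear terms cancel by \eqref{affine}, so the real numbers $z_i$ satisfy
\[
|z_i|\le e\kappa\lambda^2/2\le\varepsilon\delta<1 .
\]
Define
\[
G(s,w)=F\Big(\big(1/(1+\tau_i^0s+z_iw/\delta)\big)_{i\in\mathcal{V}_f}\Big).
\]
This rational function is holomorphic for $|s|+\varepsilon|w|<1$. By \textit{Lemma 1}, $G(0,\delta)=\cosh(\lambda D)$. Let $G=\sum_{k\ge0}G_k$ be its Taylor expansion into homogeneous polynomials.

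\textit{Step 2. Admissible followers.} For $\theta\in[-1,1]$, the time constants $\tau_i=\tau_i^0+\theta z_i/\delta$ are admissible and lie in $(0,2)$. The corresponding transfer function from the leaders' translation to $p_{i^*}$ is $g_\theta(s)=G(s,\theta s)$.

For $\re s\ge-1/4$ we have $|1+\tau_is|\ge1/2$. There $g_\theta$ is holomorphic, and $|g_\theta|\le(2\kappa)^H$ by \textit{Lemma 1}. It is bounded by $\Gamma$ on the imaginary axis, and hence on the right half-plane. On the line $\re s=-\xi$ with $0\le\xi\le1/4$, the three-lines theorem gives $|g_\theta|\le\Gamma^{1-4\xi}(2\kappa)^{4H\xi}$. Therefore
\begin{equation}\label{growth}
|g_\theta(s)|\le\Gamma e^{B|s|}\qquad\text{for }|s|\le4\delta .
\end{equation}

\textit{Step 3. Continuation.} The $k$-th Taylor coefficient of $g_\theta$ is $G_k(1,\theta)$. Cauchy's estimate and \eqref{growth} give
\[
|G_k(1,\theta)|\le\Gamma e^{4B\delta}(4\delta)^{-k},\qquad\theta\in[-1,1].
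\]
As a polynomial in $\theta$, $G_k(1,\theta)$ has degree at most $k$, and its coefficient of $\theta^k$ is $G_k(0,1)$. Chebyshev's bound yields $|G_k(0,1)|\le\Gamma e^{4B\delta}(2\delta)^{-k}$. Consequently,
\[
\tfrac12e^{\lambda D}\le G(0,\delta)=\sum_{k\ge0}G_k(0,1)\delta^k\le2\Gamma e^{\lambda D/2}.
\]
Thus $\Gamma\ge\frac14\exp(\varepsilon D^2/(32\kappa B))$, which is \eqref{square}.

\textit{Step 4. Higher order.} For \textit{Corollary 1}, the transfer function is $g_\theta(\sigma(s))$, where $\sigma(s)=s^n/\gamma(s)$. By stability, it is bounded on $\re s\ge0$ by the amplification $\Gamma$ of the new class. Near $0$ we can write $\sigma=h^n$, with $h$ conformal, $h(0)=0$ and $h'(0)>0$. The inverse of $h$ maps small points of the sector $|\arg\zeta|\le\pi/4$ into the right half-plane. Hence there is $r\in(0,1/4]$, depending only on $n$ and $\gamma$, such that $|g_\theta(\zeta)|\le\Gamma$ for $|\zeta|\le r$ and $\re\zeta\ge0$.

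On the left half of this disc, $|g_\theta|\le(2\kappa)^H$. The harmonic measure of its circular arc at $\zeta$ is
\[
\tfrac4\pi|\re\arctan(\zeta/r)|\le2|\zeta|/r .
\]
The two-constants theorem gives $|g_\theta(\zeta)|\le\Gamma e^{B|\zeta|}$ on $|\zeta|\le r$, now with $B=2H\ln(2\kappa)/r$. Define $\lambda$ and $\delta$ from this value of $B$. Then $\lambda\le1$ and $4\delta<r$, so \eqref{growth} holds, and Steps 1 and 3 apply unchanged. $\blacksquare$

\subsection*{B. Proof of Lemma 2}

Let $e_1,\ldots,e_d$ be the standard basis. Map site $k$ to $ke_1/4$, and add leaders at $e_2/4,\ldots,e_d/4$. The leaders affinely span $\mathbb{R}^d$, and their hull has first coordinate at most $1/4$.

Give each copy of a node $j$ a second in-neighbor with weight $0$. Use an in-neighbor of $j$ in the draft if $j$ is a follower, and the other leader of the draft otherwise. The depth is unchanged, and all edges have length at most $3/4$.

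Now visit the followers in topological order. Perturb each pair of weights $(a,1-a)$, and place the follower at the resulting combination of its in-neighbors. By induction, these two in-neighbors have distinct positions. All but finitely many values of $a$ therefore give an unoccupied position, and hence a minimal unit with nonzero weights.

The perturbations can be arbitrarily small, so \textit{Assumption 1} with $\kappa=4$ and the claimed overhang can be ensured. Each response is a polynomial in the weights, the values $t_i=T_i(\im\omega)$ and the leader amplitudes. On the compact set $|t_i|\le1$, $|p_l|\le1$, small enough perturbations change every response by at most $1$. $\blacksquare$

\subsection*{C. Proof of Theorem 2}

Let $L=\lceil4D_0\rceil+2\ge10$, and let $\Lambda\ge1$ be a parameter. The draft consists of a filter at the site of each leader, followed by a ladder. All time constants lie in $[1/2,3/2]$. By conjugation we may take $\omega\ge0$. Let $f$ bound the moduli of both filter outputs at frequency $\omega$.

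\textit{Step 1. The ladder.} Stage $0$ consists of the two filter outputs. For $1\le k<L$, stage $k$ has a left node at site $k$, which copies the previous right node. Its right node is at site $k+1$ and gives weights $2$ and $-1$ to the previous right and left nodes.

Let $y$ be the left value of a stage and $q$ the right value minus the left value. If $t$ and $t'$ are the frequency responses of the next left and right nodes, then
\[
y^+=t(y+q),\qquad q^+=tq+(t'-t)(y+2q),
\]
with $|t|\le1$ and $|t'-t|\le2\varepsilon\omega$. For $\omega\le1$, put $\sigma=\sqrt{\varepsilon\omega}+1/L\le1$ and $\nu=\sigma|y|+|q|$. Then
\[
\nu^+\le(1+2\sigma)\sigma|y|+(1+\sigma+4\sigma^2)|q|\le(1+5\sigma)\nu .
\]
Initially $\nu\le3f$, and both values of a stage have modulus at most $\nu/\sigma\le L\nu$. Every ladder value is therefore bounded by
\begin{equation}\label{ladder}
3e^5Lf\exp(5L\sqrt{\varepsilon\omega})\qquad(\omega\le1).
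\end{equation}
For $\omega\ge1$ we use the trivial bound $3^Lf$.

\textit{Step 2. The filters.} Each filter begins with a chain of $10L$ copies. For $\omega\ge1$, this chain has gain at most $(5/4)^{-5L}\le3^{-L}$.

The rest of the filter is a series of notches. A notch of length $\ell$ is a chain of $\ell$ copies, followed by a node that gives weight $1/2$ to the input of the chain and $1/2$ to its end. No node of a filter has amplitude greater than $1$, and no notch has gain greater than $1$.

Suppose $\omega\le1$ and $1\le\ell\omega\le2$. The phase lag of the chain is $\psi=\sum_k\arctan(\tau_k\omega)$, which lies in $[0.4,3]$ because $0.4\omega\le\arctan(\tau_k\omega)\le1.5\omega$. The modulus $\varrho$ of the chain's gain is at most $1$. By convexity in $\varrho$, the gain of the notch is at most
\[
\tfrac12|1+\varrho e^{-\im\psi}|\le\max\{\tfrac12,\cos(\psi/2)\}\le e^{-1/50}.
\]

Let $J\ge0$ be the least integer with $L\sqrt{\varepsilon2^{-J}}\le\Lambda$. For each $0\le j<J$, include $\lceil250L\sqrt{\varepsilon2^{-j}}\rceil$ notches of length $2^{j+1}$. On the band $2^{-j-1}\le\omega\le2^{-j}$, they cancel the exponential factor in \eqref{ladder}. For $\omega\le2^{-J}$, that factor is at most $e^{5\Lambda}$. The draft therefore has $\Gamma(\Te)\le3e^5Le^{5\Lambda}$.

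\textit{Step 3. The depth.} For $j<J$ we have $L\sqrt{\varepsilon2^{-j}}>\Lambda\ge1$. The total depth of the notches is thus at most
\[
\sum_{j<J}251L\sqrt{\varepsilon2^{-j}}\,(2^{j+1}+1)=O(\varepsilon L^2/\Lambda).
\]
Hence the draft has depth at most $C_1(D_0+\varepsilon D_0^2/\Lambda)$, with $C_1$ absolute. If $H_0\ge2C_1D_0$, the choice $\Lambda=1+2C_1\varepsilon D_0^2/H_0$ makes this at most $H_0$. \textit{Lemma 2} finishes the proof. $\blacksquare$

\subsection*{D. Proof of Theorem 3}

Assume $D>0$. Let $\Gamma$ be the value of $\Gtr$ for the restricted class in the statement, whose members are positive real.

\textit{Step 1. Growth of the response polynomial.} For this class, $P_i(\im)=\im(\beta_i-\alpha_i)$ takes every imaginary value. Therefore
\[
v_i=2T_i(\im)-1=\frac{P_i(\im)-1}{P_i(\im)+1}
\]
takes every value on the unit circle except $1$. The polynomial $\tilde F(v)=F\big(((1+v_i)/2)_i\big)$ has total degree at most $H$. By continuity and the maximum principle, $|\tilde F|\le\Gamma$ on the closed unit polydisc.

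Let $R\ge1$ and $\|v\|_\infty\le R$. The polynomial $\zeta\mapsto\tilde F(\zeta v/R)$ has degree at most $H$ and is bounded by $\Gamma$ on the unit circle. Dividing by $\zeta^H$ and applying the maximum principle outside the disc, as in Bernstein's lemma \cite{ransford}, gives
\begin{equation}\label{bernstein}
|\tilde F(v)|\le R^H\Gamma .
\end{equation}

\textit{Step 2. A profile whose second-order defect is imaginary.} Set $f=g=0$ on $(-\infty,0]$, and for $y>0$ set
\[
f(y)=\frac{y^5}{1+y^5},\qquad g(y)=\frac{y^2\sqrt{5+y^6}}{1+y^5}.
\]
Both functions are $C^1$ on $\mathbb{R}$ and smooth on each closed half-line. They are bounded together with their first two derivatives, and $g^2=f'+f^2$. Let
\[
\Phi(y)=\exp\int_0^y(f+\im g).
\]
Then $\Phi''/\Phi=\im(g'+2fg)$ is purely imaginary, $\Phi''$ is locally Lipschitz, and $\Phi'''/\Phi$ is bounded away from the point $0$, uniformly on $\mathbb{R}\setminus\{0\}$. Since $0\le f\le1$ and $\int_0^\infty(1-f)\le5/4$, we also have
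\[
|\Phi(y+h)|\le e^{|h|}|\Phi(y)|,\qquad|\Phi(y)|\ge\tfrac14e^y .
\]

Take $\varphi(x)=\Phi(\lambda x)$ in \eqref{defect}, with $0<\lambda\le1$. Taylor's formula and \eqref{affine} give
\[
z_i=\frac{\lambda^2}{2}\,\frac{\Phi''(\lambda x_i)}{\Phi(\lambda x_i)}\sum_ja_{ij}(x_j-x_i)^2+r_i,
\]
where $|r_i|\le K\kappa\lambda^3$ for an absolute constant $K\ge1$. The first term is imaginary, so $\re z_i\ge-\eta$ with $\eta=K\kappa\lambda^3$.

\textit{Step 3. Choice of $\lambda$.} Let $\lambda=\sqrt{D/(9K\kappa H)}\le1/3$. Then $\eta=\lambda D/(9H)\le1/27$. At $t_i=1/(1+z_i)$ we have
\[
|2t_i-1|=\left|\frac{1-z_i}{1+z_i}\right|\le\frac{1+\eta}{1-\eta}\le e^{3\eta}.
\]
\textit{Lemma 1} and \eqref{bernstein} now give
\[
\tfrac14e^{\lambda D}\le|\Phi(\lambda D)|\le e^{3\eta H}\Gamma=e^{\lambda D/3}\Gamma .
\]
This is \eqref{cube} with $c=2/(9\sqrt K)$. $\blacksquare$

\subsection*{E. Proof of Theorem 4}

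We build a draft in rounds. Between rounds, each site $y$ in use has one \emph{current} node, with value $p(y)$, and a mass $\rho(y)>0$. The masses depend only on the construction. For any $|t_i|\le1$ and $|p_l|\le1$, we show that the energy
\[
E=\sum_y\rho(y)|p(y)|^2
\]
never increases. Discarding mass is always allowed.

\textit{Step 1. One round.} A round is specified by amounts $m(x)\ge0$ with
\begin{equation}\label{supply}
m(y+1)+3m(y-1)\le\rho(y)\quad\text{for all }y,
\end{equation}
where $\rho=0$ at unused sites. For each $x$ with $m(x)>0$, create two nodes that sense the current nodes at $x-1$ and $x+1$. The first is at site $x$, with weights $(1/2,1/2)$ and mass $3m(x)$. The second is at site $x+2$, with weights $(-1/2,3/2)$ and mass $m(x)$. Remove the masses $m(x)$ and $3m(x)$ from the current nodes at $x-1$ and $x+1$, respectively. Condition \eqref{supply} says that enough mass is available. The identity
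\[
3\Big|\frac{p+p'}2\Big|^2+\Big|\frac{3p'-p}2\Big|^2=|p|^2+3|p'|^2,
\]
together with $|t_i|\le1$, shows that the total energy does not increase.

Each site now has at most three nodes of positive mass. Merge them into one current node by at most two successive mass-weighted averages of two nodes, adding their masses. By convexity, the energy again does not increase. The round adds at most $3$ to the depth, and it changes $\rho(y)$ by
\[
\Theta_m(y)=m(y-2)-3m(y-1)+3m(y)-m(y+1).
\]

\textit{Step 2. Advancing by one site.} Suppose that $w+1$ consecutive sites have equal mass, where $w\ge80$. Label them $0,\ldots,w$ and normalize the mass to $1$. Let
\[
\Pi(x)=(x+2)(x+1)x(w-x)(w+1-x).
\]
Put $b(x)=\Pi(x)/(2(w^3-w))$ for integers $1\le x\le w-1$, and $b(x)=0$ for all other integers. Then $0\le b\le w^2/2$ and $b(w-1)=1$.

Because of the five zeros of $\Pi$, the formula for $b$ is valid at all integers in $[-2,w+1]$. On this interval, each linear factor of $\Pi$ has modulus at most $w+3$, so $|\Pi'''|\le60(w+3)^2$. The mean value theorem for third differences gives
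\[
|\Theta_b(y)|\le\frac{30(w+3)^2}{w^3-w}\le\frac{40}{w}\qquad(0\le y\le w).
\]
Also $\Theta_b(w+1)=1$, and $\Theta_b$ vanishes at all remaining sites.

Perform $4w^2$ rounds with $m=b/(4w^2)\le1/8$. Mass is removed only from the sites $0,\ldots,w$, at most $1/2$ from each in a round. Between rounds, their masses stay at least $1-40/w\ge1/2$, so \eqref{supply} always holds. Afterwards, discard mass so that each of the sites $0,\ldots,w+1$ has mass $1-40/w$. This advance adds at most $12w^2$ to the depth.

\textit{Step 3. Reaching site $L$.} Let $\Lambda\ge1$ be a parameter, and set
\[
L=\max\{81,\lceil4D_0\rceil+2\},\quad W=\max\{80,\lceil L/\Lambda\rceil\}.
\]
Fill the sites $2,\ldots,80$ by the chain with weights $(2,-1)$ from Section V, and give the sites $0,\ldots,80$ unit mass. The initial energy is at most an absolute constant $E_0$.

Apply Step 2 until site $L$ is reached, discarding the leftmost site after an advance whenever more than $W+1$ sites are in use. The advance from rightmost site $k$ has $w=w_k=\min\{k,W\}$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, the final common mass is
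\[
\rho_*=\prod_{k=80}^{L-1}\Big(1-\frac{40}{w_k}\Big)\ge L^{-80}e^{-80\Lambda}.
\]
Every current node from which mass is removed has mass at least $\rho_*$ at the start of that round. Its amplitude is therefore at most $A=\sqrt{E_0/\rho_*}$, as is that of every initial node. The nodes created from such pairs have amplitude at most $2A$, and averaging cannot exceed this bound. Hence the draft has
\[
\Gamma(\Tc)\le2\sqrt{E_0}\,L^{40}e^{40\Lambda}.
\]

Its depth is at most $80+12LW^2\le C_2(D_0+D_0^3/\Lambda^2)$, with $C_2$ absolute. If $H_0\ge2C_2D_0$, the choice $\Lambda=1+\sqrt{2C_2D_0^3/H_0}$ makes this at most $H_0$. \textit{Lemma 2} finishes the proof. $\blacksquare$

\end{document}
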